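# The Rate-Distortion Function for Sequential Merging of Random Low-Rank Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapters often reach a merged model one at a time and are then discarded. The theory of Pathak and Garg (2026) does not cover this case. Its decay $2^{-2R/(Tr)}$, for $T$ tasks of rank $r$ and $R$ bits, assumes that every task subspace stays available for free. This paper studies what is possible when the $R$ bits are all that survives between tasks. For their Stiefel-random ensemble with isotropic spectra, dimension $d$ and radius $B$, the optimal worst-task distortion is

$$(1+o(1))\,B^2\phi(\alpha),\qquad \alpha=\frac{Tr}{\min\{d,\ 2R/\log_2T\}}.$$

The function $\phi$ is explicit, with $\phi(\alpha)\sim\alpha$ near zero and $\phi(1)\approx0.418$. The formula holds when $T\to\infty$, $r/\log T\to\infty$, $\alpha$ is bounded and $R=o((Tr)^2\log(2+1/\alpha))$. In this range each usable dimension costs $\frac12\log_2T$ bits, and distortion falls no faster than $1/R$.

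A second result covers every $T\ge2$ and every rate, provided $Tr$ is large and $d\ge(1+\delta)Tr$. Up to factors depending only on $\delta$, the optimal value of the largest expected task distortion is $B^2\min\{\alpha,2^{-2(1\pm\delta)R/m}\}$, where $m=\lfloor T/2\rfloor\lceil T/2\rceil r^2$.

## 1 Introduction

**A zero floor depends on remembering the subspaces.** Pathak and Garg (2026) treat model merging as source coding under worst-task distortion. When the task subspaces are linearly independent, their floor vanishes and their code has distortion of order $B^22^{-2R/(Tr)}$. They conclude that better algorithms could in principle remove the remaining merging error.

Their encoder and decoder both hold all $T$ subspaces. These take roughly $Trd$ numbers to describe, while the rate pays for only $Tr$ numbers. A system that absorbs each adapter and then deletes it has no such free record.

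**The sequential rate-distortion question.** Suppose the tasks arrive in order. While a task is present, the merger sees its task vector and Hessian exactly and may compute anything. It then keeps $R$ bits, which may encode weights, subspaces, sketches or anything else. How much of the exponential law remains?

**Contributions.** All results concern the isotropic Stiefel ensemble of §3. Write $n=Tr$, $d_R=\min\{d,2R/\log_2T\}$ and $\alpha=n/d_R$.

1. **The rate-distortion function, including its constant (Theorems 4(a) and 5).** Let $T\to\infty$, with $\alpha$ bounded and $R=o(n^2\log(2+1/\alpha))$. Every sequential code has distortion at least $(1-o(1))B^2\phi(\alpha)$. An explicit code attains this when $r/\log T\to\infty$.

2. **Two-sided bounds at every rate (Theorems 4(b) and 6).** Let $T\ge2$, $n\ge n_0(\delta)$ and $d\ge(1+\delta)n$. The optimal value of the largest expected task distortion lies between
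$$c_\delta B^2\min\{\alpha,2^{-2(1+\delta)R/m}\}\quad\text{and}\quad C_\delta B^2\min\{\alpha,2^{-2(1-\delta)R/m}\}.$$
Exponential decay eventually returns, but with $m\approx(Tr)^2/4$ in place of $Tr$.

3. **A sharp limit on running sums (Lemma 2).** Given $T$ independent sub-Gaussian vectors of equal scale, an $R$-bit state retains at most $(2+o(1))R/\log_2T$ coordinates' worth of the variance of their sum, as $T$ and $R/\log T$ grow. The bound holds in any dimension and has an exponential tail.

**A worked example.** Take $T=256$, $Tr=d/2$ and two bits per parameter. The subspaces are independent, and $2^{-2R/(Tr)}\approx0.004$. The sequential formula has $d_R=d/2$ and gives $\phi(1)\approx0.418$. Four bits per parameter give $\phi(1/2)\approx0.253$, and sixteen give the same value. These numbers evaluate the limiting formula and are not finite-size guarantees.

**Scope and limitations.** The losses are quadratic and the spectra are isotropic. The sharp constant requires many tasks. For fixed $T$, only the bounds in item 2 are proved.

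**Paper organization.** §2 reviews earlier work and §3 defines the model. §4 proves the lower bounds, §5 constructs the codes, and §6 discusses what remains open.

## 2 Related Work

**Model merging and its limits.** The ensemble and the worst-task criterion come from Pathak and Garg (2026), but none of their theorems is used below. Cao et al. (2026) give a different rate-distortion argument, based on the diameter of hidden representations. Sequential merging procedures appear in Tang et al. (2025) and Yao et al. (2026).

**Memory bounds for regression and continual learning.** The closest classical result is due to Dagan, Kur and Shamir (2019). They show that solving $d$ linear equations in one pass, to a sufficiently small constant error, needs $\Omega(d^2)$ bits. Their proof cuts the stream in two and counts subspaces. The same cut is used in Lemma 3. The present results add the dependence on the rate and the distortion, a sharp leading constant, and the high-rate exponent.

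A recent preprint (arXiv:2612.50215) asks how many bits of a least-squares history must be kept before a later update. That formulation constrains one retained state, whereas the $(\log T)/R$ term here comes from constraining all of them.

Sharan, Sidford and Valiant (2019) and OpenAI (2026) bound the samples needed to estimate a planted vector with limited memory. Chen, Papadimitriou and Peng (2022) prove memory bounds for continual PAC learning. Li, Wu and Braverman (2025) study a memory tradeoff within a class of quadratic regularizers.

**The coin problem.** Braverman, Garg and Woodruff (2020) show that finding the majority of $T$ fair coins needs $\Omega(\log T)$ bits, and prove a direct-sum version. Braverman et al. (2024) extend this to several passes. Lemma 2 uses their idea of charging each input at many later states. A martingale argument supplies the sharp constant. The tail bound follows by a standard change of measure (Tyagi and Watanabe, 2020).

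**Ancestry of the constructions.** The codes are quantized versions of three known procedures: task arithmetic (Ilharco et al., 2023), Kaczmarz-type updates (see Evron et al., 2022), and updates orthogonal to earlier tasks (Farajtabar et al., 2020). The step schedule and bit allocation are chosen to meet the lower bounds.

## 3 Problem Setup and Preliminaries

**Task vectors and hard distribution.** Fix $T\ge2$ and $1\le r\le d$. Independently for each $t$, let $U_t$ be a uniform orthonormal $d\times r$ frame and let $u_t$ be an independent uniform unit vector in $\mathbb R^r$. Set $H_t=U_tU_t^\top$ and $\tau_t=BU_tu_t$. The task distortion is

$$D_t(w)=(w-\tau_t)^\top H_t(w-\tau_t)=\|U_t^\top w-Bu_t\|^2.$$

This is the distribution $P^\star$ of Pathak and Garg with identity spectra. If $Tr\le d$, then almost surely some $w$ has zero distortion on every task. Distortions scale by $B^2$, so $B=1$ from now on.

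**Rate-$R$ sequential codes.** Let $R\ge1$, and let $\omega$ be a free random seed independent of the tasks. A code consists of a constant $M_0$ and measurable maps

$$M_t=f_t(M_{t-1},\tau_t,H_t,\omega)\in\{1,\dots,2^R\},\qquad w^\star=f(M_T,\omega)\in\mathbb R^d.$$

Taking infima over codes, define

$$\mathcal D=\inf\mathbb E\max_tD_t(w^\star),\qquad \underline{\mathcal D}=\inf\max_t\mathbb ED_t(w^\star).$$

Then $\underline{\mathcal D}\le\mathcal D\le T\underline{\mathcal D}$. All lower bounds are proved for the smaller quantity.

**Problem 1.** Determine $\mathcal D$ and $\underline{\mathcal D}$ in terms of $T,d,r,R$.

**Key derived quantities.** Put

$$n=Tr,\qquad d_R=\min\Big\{d,\frac{2R}{\log_2T}\Big\},\qquad \alpha=\frac n{d_R},\qquad m=\lfloor T/2\rfloor\lceil T/2\rceil r^2.$$

The sharp results concern parameter sequences satisfying

$$T\to\infty,\qquad \alpha=O(1),\qquad R=o\big(n^2\log(2+1/\alpha)\big).\tag{1}$$

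For $s\ge0$ and $\theta=\operatorname{arsinh}\sqrt s$, let

$$\mathcal I(s)=\int_0^s(\sqrt{1+x}+\sqrt x)^2\,dx=\frac{e^{4\theta}-1}{8}-\frac\theta2.$$

For $0\le D<1$, let $\mathcal C(D)=\max_{\kappa\ge1}[\mathcal I(\kappa D)-\mathcal I(\kappa-1)]$. The derivative in $\kappa$ has the sign of $\sqrt{D/\kappa+D^2}+D-1-\sqrt{1-1/\kappa}$, which decreases in $\kappa$. The maximizer is therefore $\kappa=1$ when $D\le1/3$, and $\kappa=(1+D)^2/(8D(1-D))$ otherwise. Substitution gives

$$\mathcal C(D)=\begin{cases}\mathcal I(D),&0\le D\le1/3,\\[3pt]\dfrac{1+D}{2(1-D)}+\dfrac14\ln D,&1/3\le D<1.\end{cases}$$

This is an increasing bijection onto $[0,\infty)$. Define $\phi=\mathcal C^{-1}$. Then $\phi(a)\sim a$ as $a\to0$.

The function $\mu_c(q)=(\sqrt q-\sqrt{q-c})^{-2}$ increases on $q\ge c$. The substitution $q=c(1+x)$ shows that, for $c\ge1-D$,

$$\int_{\max\{1,c\}}^{c+D}\mu_c(q)\,dq\le\mathcal C(D).\tag{2}$$

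Equality holds at $c=1/\kappa$, where $\kappa$ is the maximizer above.

**Standard facts.** A vector $X$ is $\sigma^2$-sub-Gaussian if $\mathbb Ee^{\langle y,X\rangle}\le e^{\sigma^2\|y\|^2/2}$ for all $y$. These parameters add along martingales. A rotation-invariant vector in $\mathbb R^k$ of norm at most $a$ is $(a^2/k)$-sub-Gaussian.

- **(F1)** If $X$ is $\sigma^2$-sub-Gaussian and $G$ is a fixed matrix, then $\|GX\|\le\sigma(\|G\|_F+\sqrt{2\lambda}\|G\|)$ with probability at least $1-e^{-\lambda}$ (Hsu, Kakade and Zhang, 2012).

- **(F2)** Let $G$ be a standard Gaussian $k\times(k+p)$ matrix. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt k+t$ of $\sqrt{k+p}$ (Davidson and Szarek, 2001). For $p\ge4$ and $t\ge1$, its pseudoinverse has norm above $et\sqrt{k+p}/(p+1)$ with probability at most $t^{-p}$ (Halko, Martinsson and Tropp, 2011).

- **(F3)** The $k$-dimensional subspaces of $\mathbb R^N$ have an $\epsilon$-net of size $(C/\epsilon)^{k(N-k)}$, in operator-norm distance between projectors, for $0<\epsilon<1$ (Szarek, 1982). By volume comparison, $\mathbb Z^N$ has at most $(Ca)^N$ points of norm at most $a\sqrt N$, for $a\ge1$.

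**Gaussian completion.** Independently of everything else, draw $S_t$ distributed as $(\Xi\Xi^\top)^{1/2}$, where $\Xi$ is $r\times d$ with iid $N(0,1/d)$ entries. By polar decomposition,

$$\tilde G_t=\sqrt{d/r}\,S_tU_t^\top$$

has iid $N(0,1/r)$ entries. For a unit vector $u$,

$$\mathbb ES_t^2=I,\qquad \mathbb E\|(S_t-I)u\|^2\le\mathbb E\|(S_t^2-I)u\|^2=\frac{r+1}d.\tag{3}$$

**Posterior losses.** A *record* of a block of consecutive tasks is a $\sigma$-field $\mathcal G$ generated by $\omega$, the state at the end of the block, and any chosen states preceding the block. Let $L(w)\ge0$ depend on the data of the block, and put $\hat L(w)=\mathbb E[L(w)\mid\mathcal G]$. The output is a function of $\mathcal G$ and the later tasks, and those tasks are independent of the past. Hence

$$\mathbb EL(w^\star)=\mathbb E\hat L(w^\star).\tag{4}$$

## 4 Lower Bound

The proof combines two constraints. A small state cannot identify many directions in which earlier tasks are insensitive (§4.1). It also cannot retain a strongly aligned update for later tasks (§4.2). Fitting the later tasks therefore takes a long update, which damages the earlier ones.

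### 4.1 The remembered Hessian is almost isotropic

Let $\psi(x)=x-1-\ln x$.

**Lemma 1 (Posterior spectrum).** *Let $\mathcal G$ be a record of a block of $s$ tasks. Put $\ell=sr$ and $\Gamma=(d/\ell)\sum_t\mathbb E[H_t\mid\mathcal G]$, with the sum over the block. Then $\Gamma\succ0$ almost surely, and*

$$\mathbb E\operatorname{tr}\psi(\Gamma)\le\frac{2R\ln2}{\ell}.$$

*Proof.* Stack the matrices $\tilde G_t/\sqrt s$ into $A$. Its entries are iid $N(0,1/\ell)$, and $\Gamma=\mathbb E[A^\top A\mid\mathcal G]$ by (3). Given $\mathcal G$, the matrix $A$ has a density, so $\Gamma\succ0$.

Subadditivity of entropy over rows, the Gaussian maximum-entropy bound and concavity of $\ln\det$ give
$$h(A\mid\mathcal G)\le\tfrac\ell2\,\mathbb E\ln\det(2\pi e\Gamma/\ell).$$
The seed and the earlier states are independent of $A$. Therefore $R\ln2\ge I(A;\mathcal G)\ge-\frac\ell2\mathbb E\ln\det\Gamma$. Since $\mathbb E\operatorname{tr}\Gamma=d$, the claim follows. □

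### 4.2 The cost of a running sum

**Lemma 2 (Running sums).** *There is a bounded function $\chi$ on $[1,\infty)$, tending to $1$ at infinity, with the following property. Let $\xi_1,\dots,\xi_N$ be independent. Let $M_0$ be constant, and let each $M_i=f_i(M_{i-1},\xi_i)$ take at most $2^R$ values. Suppose that $X_i=X_i(\xi_i)$ is $\sigma_i^2$-sub-Gaussian, with $\sum_i\sigma_i^2\le\Sigma$ and $\max_i\sigma_i^2\le\Sigma/\nu$ for some $\nu\ge1$. Then, for every $\lambda>0$, with probability at least $1-e^{-\lambda}$,*

$$\Big\|\mathbb E\Big[\sum_iX_i\Bigm|M_N\Big]\Big\|\le\chi(\nu)\sqrt\Sigma\left(\sqrt{\frac{2R}{\log_2(2\nu)}}+3\sqrt\lambda\right).\tag{5}$$

*The $L^2$ norm of the left side is at most the right side evaluated at $\lambda=1$.*

*Proof.* Denote the conditional expectation by $\hat S$. In Steps 1–3, assume that $\sigma_i\le\sigma$ for all $i$.

*Step 1 (change of measure).* Let $\mathcal E$ be an event determined by $M_N$, of probability at least $e^{-\lambda}$. Put $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$. For a finite-valued function $W$ of the inputs, define

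$$\mathsf K_j(W)=\mathbb E_{\mathbb Q}\operatorname{KL}\big(\mathbb Q_{\xi_j\mid\xi_{<j},W}\,\|\,\mathbb P_{\xi_j}\big).$$

The chain rule gives $\sum_j\mathsf K_j(W)=-\ln\mathbb P(\mathcal E)+H_{\mathbb Q}(W)$. This is at most $\lambda$ for constant $W$, and at most $\lambda+R\ln2$ for $W=M_i$.

By the Donsker–Varadhan inequality, a change of law with relative entropy $k$ moves the mean of $X_j$ by at most $\sigma\sqrt{2k}$. Hence every vector $V$ determined by $(\xi_{<j},W)$ satisfies

$$\mathbb E_{\mathbb Q}\langle X_j,V\rangle\le\sigma\sqrt{2\mathsf K_j(W)\,\mathbb E_{\mathbb Q}\|V\|^2}.\tag{6}$$

*Step 2 (a martingale carried by the states).* Let $Y=\hat S/\|\hat S\|$, with $Y=0$ if $\hat S=0$. Put $Y_i=\mathbb E_{\mathbb Q}[Y\mid\xi_{\le i}]$. This equals $\mathbb E[Y1_{\mathcal E}\mid M_i]/\mathbb P(\mathcal E\mid M_i)$, so it is a function of $M_i$. For $i>N$, set $M_i=M_N$ and $Y_i=Y$. The numbers $v_i=\mathbb E_{\mathbb Q}\|Y_i-Y_{i-1}\|^2$ have sum at most $1$.

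Since $Y1_{\mathcal E}$ is determined by $M_N$,

$$\mathbb E_{\mathbb Q}\|\hat S\|=\sum_j\mathbb E_{\mathbb Q}\langle X_j,Y_{j-1}\rangle+\beta,\qquad \beta:=\sum_j\mathbb E_{\mathbb Q}\langle X_j,Y-Y_{j-1}\rangle.$$

By (6) with constant $W$, the first sum is at most $\sigma\sqrt{2N\lambda}$.

*Step 3 (sum over lags).* Fix $l\ge1$. In the $j$th term of $\beta$, one may replace $Y$ by $Y_{j+l-1}$. Moreover,
$$\sum_j\mathbb E_{\mathbb Q}\|Y_{j+l-1}-Y_{j-1}\|^2=\sum_j(v_j+\dots+v_{j+l-1})\le l.$$
Thus (6) and Cauchy–Schwarz give

$$\frac{\beta_+^2}{l}\le2\sigma^2\sum_j\mathsf K_j(M_{j+l-1}).$$

Sum over $l=1,\dots,L$. Each pair $(j,i)$ occurs at most once, and $i<N+L$. Hence $\beta_+^2\sum_{l\le L}l^{-1}\le2\sigma^2(N+L)(\lambda+R\ln2)$. The harmonic sum is at least $\max\{1,\ln(L+1)\}$, so

$$\mathbb E_{\mathbb Q}\|\hat S\|\le\sigma\sqrt{N+L}\left(\sqrt{\frac{2R}{\log_2(L+1)}}+3\sqrt\lambda\right).\tag{7}$$

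The event that $\|\hat S\|$ exceeds this bound must have probability below $e^{-\lambda}$. Otherwise it could serve as $\mathcal E$, contradicting (7).

*Step 4 (unequal variances).* For large $\nu$, put $q=\ln\nu$. Group consecutive inputs, closing a group once its total variance parameter exceeds $q\Sigma/\nu$. There are at most $\nu/q+1$ groups, each with parameter at most $\sigma^2=(q+1)\Sigma/\nu$.

Apply (7) to the groups, with $L=\lceil\nu/q^2\rceil$. Then $\sigma^2(N+L)\le(1+o(1))\Sigma$ and $\log_2(L+1)\sim\log_2(2\nu)$. For bounded $\nu$, use one group and $L=1$. This proves (5). The $L^2$ bound follows by stochastic domination, replacing $\lambda$ by a standard exponential variable. □

### 4.3 Cutting the stream once

**Lemma 3 (One cut).** *Let $T=T_1+T_2$ with $T_2\ge T_1\ge1$. Put $n_i=T_ir$ and $\rho=2R\ln2/(n_1n_2)$, and assume $n_2<d$. Let $0<\gamma<1-\eta<1$. Every code with $D=\max_t\mathbb ED_t(w^\star)$ satisfies*

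$$\sqrt D\left(1+\sqrt{\frac d{d-n_2}\left[\frac{\chi_T(\sqrt{d_R}+3)^2}{(1-\eta)n_2}+\frac{2\rho}{\gamma\eta^2}\right]}\,\right)\ge1-\frac1{n_2}-\frac\rho{\psi(\gamma)}.\tag{8}$$

*Here $\chi_T\ge1$ depends only on $T$, is bounded, and tends to $1$ as $T\to\infty$.*

*Proof. Step 1 (the earlier tasks).* Assume $D<\infty$ and let $\mathcal G=\sigma(\omega,M_{T_1})$. Take $\Gamma$ from Lemma 1 for the first $T_1$ tasks, and let $\hat w$ minimize their posterior average distortion. By (4),

$$\mathbb E(w^\star-\hat w)^\top\Gamma(w^\star-\hat w)\le dD/r.\tag{9}$$

Let $F$ be spanned by $\hat w$ and the eigenvectors of $\Gamma$ with eigenvalue below $\gamma$. Let $F'$ be spanned by the eigenvectors with eigenvalue in $[\gamma,1-\eta)$. Since $\psi(1-\eta)\ge\eta^2/2$, Lemma 1 gives

$$\mathbb E\dim F\le1+\frac{\rho n_2}{\psi(\gamma)},\qquad \mathbb E\dim F'\le\frac{2\rho n_2}{\eta^2}.\tag{10}$$

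*Step 2 (a test vector for the later tasks).* For $t>T_1$, stack the $U_t^\top$ into $A$ and the $u_t$ into $y$. Let $z=(z_t)$ be the projection of $y$ onto $(AF)^\perp$, with $z=0$ if $\dim F\ge n_2$.

The vector $y$ is independent of $(\mathcal G,A)$, has covariance $I/r$, and is $(1/r)$-sub-Gaussian. Consequently

$$\|z\|^2\le T_2,\qquad \mathbb E\|z\|^2\ge\frac{n_2-\mathbb E\dim F}{r}.\tag{11}$$

By (F1), also $\max_t\|z_t\|^2\le16\ln T$ except with probability $T^{-2}$.

*Step 3 (what the final state retains).* Condition on $\mathcal H=\sigma(\mathcal G,y,AP_F)$, which determines $z$. The later tasks remain independent, and $A^\top z=\sum_tX_t$ with $X_t=P_{F^\perp}U_tz_t$. Each $X_t$ is rotation-invariant in $F^\perp$ and has norm at most $\|z_t\|$. It is therefore $\|z_t\|^2/(d-n_2)$-sub-Gaussian.

Put $\Sigma=T_2/(d-n_2)$ and $g=\mathbb E[A^\top z\mid\mathcal H,M_T]$. Jensen's inequality gives

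$$\mathbb E\|g\|^2\le\Sigma d,\qquad \mathbb E\|P_{F'}g\|^2\le\Sigma\,\mathbb E\dim F'.$$

Apply the $L^2$ form of Lemma 2 conditionally on $\mathcal H$. Use $\nu=\max\{1,T/(32\ln T)\}$ outside the exceptional event of Step 2, and $\nu=1$ on that event. Combined with the first Jensen bound, this yields $\mathbb E\|g\|^2\le\chi_T\Sigma(\sqrt{d_R}+3)^2$. Since $g\perp F$,

$$\mathbb Eg^\top\Gamma^{-1}g\le\Sigma\left[\frac{\chi_T(\sqrt{d_R}+3)^2}{1-\eta}+\frac{\mathbb E\dim F'}\gamma\right].\tag{12}$$

*Step 4 (combine).* Because $z\perp A\hat w$,
$$\|z\|^2=\langle z,y-Aw^\star\rangle+\langle A^\top z,w^\star-\hat w\rangle.$$
On taking expectations, $A^\top z$ may be replaced by $g$. Cauchy–Schwarz and (9) give

$$\mathbb E\|z\|^2\le T_2\sqrt D+\sqrt{\mathbb Eg^\top\Gamma^{-1}g}\,\sqrt{dD/r}.$$

Insert (10)–(12) and divide by $T_2$. □

### 4.4 Main lower bound

**Theorem 4 (Sequential rate-distortion lower bound).**

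*(a) Along every sequence satisfying (1), with no further condition on $r$,*
$$\underline{\mathcal D}\ge(1-o(1))\,\phi(\alpha).$$

*(b) For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, whenever $T\ge2$, $R\ge1$ and $12/\delta\le n\le d$,*
$$\underline{\mathcal D}\ge c_\delta\min\{\alpha,\ 2^{-2(1+\delta)R/m}\}.$$

*Proof. Step 1 (part (b)).* Apply Lemma 3 with $T_1=\lfloor T/2\rfloor$, $\eta=1/2$ and $\gamma=e^{-1-(1+\delta/2)\rho}$. Then $d/(d-n_2)\le3$ and $\psi(\gamma)\ge(1+\delta/2)\rho$. The right side of (8) is at least $\delta/6$. Hence

$$D\ge\frac{c\,\delta^2}{1+1/\alpha+\rho e^{(1+\delta/2)\rho}}\ge c_\delta\min\{\alpha,e^{-(1+\delta)\rho}\}.$$

Finally, $e^\rho=2^{2R/m}$.

*Step 2 (part (a) when $\alpha\to0$).* For (a), pass to a subsequence on which $\alpha\to a<\infty$. Suppose first that $a=0$. Fix $\eta\in(0,1/4)$, and take $T_1=\lceil\eta T\rceil$ and $\gamma=\sqrt\alpha$.

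By (1), $\rho=o(\ln(1/\alpha))$. Thus the right side of (8) tends to $1$, and $\rho/\gamma=o(1/\alpha)$. Also $n_2/d\le\alpha\to0$. It follows that $D\ge(1-o(1))(1-\eta)^2\alpha$. Letting $\eta\to0$ proves this case.

From now on $a>0$, so $R=o(n^2)$ and $r/d\to0$. Suppose, for a contradiction, that along a subsequence there are codes with $\max_t\mathbb ED_t\le D_0$, where $D_0<D<\phi(a)$ are constants.

*Step 3 (nested subspaces).* Fix $K\ge2$. Put $s=\lfloor T/K\rfloor$ and $\ell=sr$, and divide the last $Ks$ tasks into $K$ blocks. Let $\mathcal G_k$ be generated by $\omega$, the state before the first block, and the states after blocks $1,\dots,k$.

Within block $k$, stack the $\tilde G_t/\sqrt s$ into $A_k$ and the $u_t/\sqrt s$ into the unit vector $y_k$. Define

$$\hat L_k(x)=\mathbb E[\|A_kx-y_k\|^2\mid\mathcal G_k],\qquad x^\star=\sqrt{r/d}\,w^\star.$$

Since $\tilde G_tx^\star-u_t=S_t(U_t^\top w^\star-u_t)+(S_t-I)u_t$, equations (3) and (4) give

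$$\mathbb E\hat L_k(x^\star)\le D_0+o(1).\tag{13}$$

The quadratic part of $\hat L_k$ is the matrix $\Gamma_k$ of Lemma 1. Let $\hat x_k$ minimize $\hat L_k$.

Choose $\eta\to0$ so slowly that $\eta\ge1/\ln T$ and $J:=(1+R/n)\eta^{-3}=o(n)$. Let $E_k$ be spanned by the eigenvectors of $\Gamma_k$ with eigenvalue outside $[1-\eta,1+\eta]$. Set

$$F_0=\{0\},\qquad F_k=F_{k-1}+E_k+\mathbb R\hat x_k.$$

Lemma 1 gives $\mathbb E\dim F_K=o(J)$. Thus $\dim F_K\le J$ with probability $1-o(1)$.

Let $\Gamma_k'$ equal $\Gamma_k$ on $E_k$ and the identity on $E_k^\perp$. Then $(1-\eta)\Gamma_k'\preceq\Gamma_k\preceq(1+\eta)\Gamma_k'$, and $\Gamma_k'$ is the identity on $F_k^\perp$. Expanding around $\hat x_k$ gives

$$\hat L_k(p+f)\ge\frac{1-\eta}{1+\eta}\big(\hat L_k(p)+\|f\|^2\big)\qquad(p\in F_k,\ f\perp F_k).\tag{14}$$

*Step 4 (the gain available within a block).* Fix $k$. Let the columns of $Q$ be a $\mathcal G_{k-1}$-measurable orthonormal basis of $F_{k-1}$. Put

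$$Z=[\,y_k,\ A_kQ\,],\qquad \mathcal H_k=\sigma(\mathcal G_k,Z),\qquad W=\mathbb E[P_{F_{k-1}^\perp}A_k^\top Z\mid\mathcal H_k].$$

The block is independent of $\mathcal G_{k-1}$, the vector $y_k$ is independent of $A_k$, and $J=o(\ell)$. By (F2) and a second-moment bound on $Q^\top A_k^\top y_k$, all singular values of $Z$ tend to $1$ in probability. The claim is that, with probability $1-o(1)$,

$$\|W\|\le1+\sqrt{K/a}+o(1).\tag{15}$$

If $d_R=d$, use $\|W\|\le\|Z\|\,\mathbb E[\|A_k\|\mid\mathcal H_k]$. By (F2), $\mathbb E(\|A_k\|-1-\sqrt{d/\ell})_+\to0$. Since $d/\ell\to K/a$, (15) follows.

Otherwise $d_R=2R/\log_2T$, so $R=O(n\ln T)$ and $J=O(\ln^4T)$. Let $Z_t$ consist of the rows of $Z$ belonging to task $t$. By (F1), with probability $1-o(1)$, every $t$ in the block satisfies
$$\|Z_t\|_F^2\le(1+16J\ln T)/s\le(\ln^6T)/s.$$

Condition on $\mathcal G_{k-1}$ and $Z$. The tasks of the block remain independent. For a unit vector $\zeta$, the vector $P_{F_{k-1}^\perp}A_k^\top Z\zeta$ is a sum of centered Gaussian vectors, one per task, with parameters $\|Z_t\zeta\|^2/\ell$. Apply Lemma 2 with

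$$\Sigma=\|Z\|^2/\ell\ \ (\ge1/\ell),\qquad \nu=s/\ln^6T,\qquad \lambda=\ln^5T.$$

Except with conditional probability $e^{-\lambda}$, it gives $\|W\zeta\|\le\|Z\|(\sqrt{K/a}+o(1))$. An $\eta$-net of unit vectors has at most $(3/\eta)^{J+1}=e^{o(\lambda)}$ elements. A union bound over the net proves (15).

*Step 5 (one inequality per block).* Put $\Lambda=2+\sqrt{K/a}$. Take $p=Qb\in F_{k-1}$ and $\Delta\perp F_{k-1}$. Set $\zeta=(1,-b)$ and $v=Z\zeta=y_k-A_kp$. On an $\mathcal H_k$-measurable event of probability $1-o(1)$, simultaneously for all $p$ and $\Delta$,

$$\mathbb E[\|v-A_k\Delta\|^2\mid\mathcal H_k]^{1/2}\ge\|v\|-\frac{\langle W\zeta,\Delta\rangle}{\|v\|}\ge(1-o(1))\big(\sqrt{1+\|p\|^2}-\Lambda\|\Delta\|\big).$$

The conditional probability of this event given $\mathcal G_k$ tends to $1$ in probability. Square the positive part, average given $\mathcal G_k$, and use (14). With $q_k=1+\|P_{F_k}x^\star\|^2$, this gives an event $\Omega$ of probability $1-o(1)$ on which, for every $k$,

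$$\hat L_k(x^\star)\ge(1-o(1))\Big[\big(\sqrt{q_{k-1}}-\Lambda\sqrt{q_k-q_{k-1}}\big)_+^2+q_K-q_k\Big].\tag{16}$$

The cases $k=1,2$, together with (13), show that all $q_k$ are integrable on $\Omega$. The bracket is convex in the $q_k$, because

$$(\sqrt x-\sqrt y)_+^2=\sup_{0\le\theta<1}\Big(\theta x-\frac\theta{1-\theta}\,y\Big).$$

Replace each $q_k$ by $\mathbb E[q_k\mid\Omega]$. For large $T$, Jensen's inequality and (13) give numbers $1=q_0\le\dots\le q_K$ for which every bracket in (16) is at most $D$.

*Step 6 (combine).* Set $c=q_K-D\ge1-D$. Then $q_k\ge c$ for $k\ge1$. For $k\ge2$,

$$\sqrt{q_{k-1}}-\Lambda\sqrt{q_k-q_{k-1}}\le\sqrt{q_k-c}\le\sqrt{q_{k-1}-c}+\sqrt{q_k-q_{k-1}}.$$

Hence $(q_k-q_{k-1})\mu_c(q_{k-1})\ge(1+\Lambda)^{-2}$. Since $\mu_c$ increases, summing and applying (2) gives

$$\frac{K-1}{(3+\sqrt{K/a})^2}\le\int_{q_1}^{q_K}\mu_c(q)\,dq\le\mathcal C(D).$$

Letting $K\to\infty$ yields $a\le\mathcal C(D)$. This contradicts $D<\phi(a)$. □

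## 5 Matching Upper Bound

Each code uses only the first $N\le d$ coordinates. Let $G_t$ consist of the first $N$ columns of $\sqrt{d/r}\,U_t^\top$. A stored vector $x\in\mathbb R^N$ is decoded as $w=\sqrt{d/r}\,(x,0)$, so that $D_t(w)=\|G_tx-u_t\|^2$.

The law of $G_t$ is invariant under right rotations, $\mathbb EG_t^\top G_t=I$, and $G_tx$ is $(\|x\|^2/r)$-sub-Gaussian. All updates have the form

$$x_0=0,\qquad x_t=x_{t-1}+\Delta_t+\zeta_t,$$

where $\zeta_t$ is the error from rounding to $h\mathbb Z^N$. Independent unbiased rounding of the coordinates makes $\zeta_t$ conditionally $(h^2/4)$-sub-Gaussian. Write $v_t=u_t-G_tx_{t-1}$ and $b=r/N$.

The updates below depend on $(U_t,u_t)$ only through $(\tau_t,H_t)$. A code *aborts* by entering an absorbing state with output $0$, which has distortion $1$. In the proofs, $x_t$ denotes the process run without aborting.

### 5.1 Algorithm

Set $\epsilon=(\ln T)^{-1/2}$, $N=\lfloor(1-\epsilon)d_R\rfloor$ and $h=\epsilon\sqrt{b/N}$. Put $\alpha'=Tb$ and $D=\phi(\alpha')$, and let $c\le1$ attain equality in (2). Solve

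$$q'=1/\mu_c(q),\qquad q(0)=1.$$

By (2), $q(\alpha')=c+D$. Put $q_t=q(tb)$ and $a_t=\sqrt{(q_t-q_{t-1})/b}$. Since $q'$ decreases and is at most $1$,

$$\sqrt{q_t}-\sqrt{q_t-c}\le a_t\le1.\tag{17}$$

**Encoder.** On receiving task $t$:

1. Let $\Pi_t$ project onto $x_{t-1}^\perp$, or onto a fixed hyperplane if $x_{t-1}=0$.
2. Set
$$\Delta_t=\sqrt b\,\min\{a_t,\|v_t\|\}\,\frac{\Pi_tG_t^\top v_t}{\|\Pi_tG_t^\top v_t\|},$$
with $\Delta_t=0$ if the denominator vanishes.
3. Round $x_{t-1}+\Delta_t$ without bias. Abort if $\|x_t\|^2>2\alpha'$.

**Decoder.** Output the model represented by $x_T$.

The schedule leaves task $t$ with distortion about $q_t-c$ when it is merged. Later updates add about $q_T-q_t$, so every task finishes at the same level.

### 5.2 Achievability guarantee

**Theorem 5 (Matching achievability).** *Assume (1) and $r/\log T\to\infty$. For large $T$, the code of §5.1 uses at most $R$ bits and has $\mathbb E\max_tD_t\le(1+o(1))\phi(\alpha)$. Consequently*

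$$\mathcal D\sim\underline{\mathcal D}\sim\phi\left(\max\Big\{\frac{Tr}d,\ \frac{Tr\log_2T}{2R}\Big\}\right).$$

*Proof. Step 1 (rate).* By (F3), there are at most $1+(C\sqrt T/\epsilon)^N$ states. This is at most $2^R$ for large $T$, because $N\le2(1-\epsilon)R/\log_2T$ and $\log(C/\epsilon)=o(\epsilon\log T)$. Also $\alpha'\sim\alpha$, $D\sim\phi(\alpha)$ and $D\asymp\alpha$.

*Step 2 (sub-Gaussian increments).* Given the past, $\Delta_t$ is rotation-invariant in the range of $\Pi_t$ and has squared norm at most $q_t-q_{t-1}$. Hence $x_t$ is sub-Gaussian with parameter $(q_t-1+\epsilon^2\alpha')/(N-1)$.

Put $f_t=x_T-x_{t-1}-\Delta_t$. Given the past and task $t$, this vector is sub-Gaussian with parameter $(q_T-q_t+\epsilon^2\alpha')/(N-1)$. Note that $q_T-1\le\alpha'$.

Take $\lambda=30\ln n$, which is $o(r)$. The estimates in the next two steps hold for all $t$, outside an event of probability $O(Te^{-\lambda})=O(n^{-29})$.

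*Step 3 (the residual on arrival).* By (F1), $\|x_t\|^2\le q_t-1+o(\alpha)$, so the code does not abort. Conditioning on $x_{t-1}$ and $u_t$, (F1) also gives

$$\|G_tx_{t-1}\|\le(1+o(1))\|x_{t-1}\|,\qquad |\langle u_t,G_tx_{t-1}\rangle|=o(\sqrt\alpha).$$

Therefore $\|v_t\|\le\sqrt{q_t}+o(\sqrt\alpha)$.

Apply (F2) to $S_t$ and to the restrictions of $\tilde G_t$ to $\mathbb R^N$ and to the range of $\Pi_t$. It shows that both $bG_tG_t^\top$ and $bG_t\Pi_tG_t^\top$ equal $I+O(\sqrt b)$ in operator norm. Since $b=o(\alpha)$, (17) shows that $e_t=v_t-G_t\Delta_t$ satisfies

$$\|e_t\|\le(\|v_t\|-a_t)_++O(\sqrt b)\le\sqrt{q_t-c}+o(\sqrt\alpha).$$

In particular $\|e_t\|=O(\sqrt\alpha)$, because $q_t-c\le D$.

*Step 4 (later interference).* Step 3 gives $\|G_t\|_F^2\sim N$ and $\|G_t\|^2\sim N/r$. Apply (F1) to $f_t$ with the matrices $G_t$ and $e_t^\top G_t$. This yields

$$\|G_tf_t\|^2\le q_T-q_t+o(\alpha),\qquad |\langle e_t,G_tf_t\rangle|=o(\alpha).$$

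Hence $D_t(w^\star)=\|e_t-G_tf_t\|^2\le q_T-c+o(\alpha)=D+o(\alpha)$.

*Step 5 (the exceptional event).* Condition (1) and $1/\alpha\le2R/n$ imply that eventually $1/\alpha\le n^2$, so $N\le n^3$. The output always satisfies $\max_tD_t\le2+4\alpha'\sum_t\|G_t\|_F^2$. This bound has $L^2$ norm $O(TN)=O(n^4)$. By Cauchy–Schwarz, the exceptional event contributes $O(n^{4-29/2})=o(\alpha)$.

Theorem 4(a) gives the reverse inequality. □

### 5.3 Arbitrary task counts and the high-rate regime

**Theorem 6 (Achievability at every rate).** *For all $T\ge2$, $r\le d$ and $R\ge1$, one has $\underline{\mathcal D}\le C\alpha$, with $C$ absolute. If $\delta\in(0,1)$, $d\ge(1+\delta)n$ and $n\ge n_0(\delta)$, then also*
$$\underline{\mathcal D}\le C_\delta\,2^{-2(1-\delta)R/m}.$$

*Proof. Step 1 (quantized task arithmetic).* Let $N=\lfloor c_0d_R\rfloor$, with $c_0$ a small absolute constant. If $N<n$, the output $0$ proves the first bound. Otherwise take $\Delta_t=bG_t^\top u_t$ and unbiased rounding with $h=\sqrt{b/N}$. Abort if $\|x_t\|^2>16Tb$. By (F3), there are at most $1+(C\sqrt T)^N\le2^R$ states.

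The process $x_t$ is a martingale, and $x_T$ is $\sigma^2$-sub-Gaussian with $\sigma^2=2Tb/N$. Integrating the sub-Gaussian bound against a Gaussian gives $\mathbb Ee^{\|x_T\|^2/(4\sigma^2)}\le2^{N/2}$. By Doob's inequality, the abort probability is at most $e^{-N}$.

For task $i$,

$$G_ix_T-u_i=(bG_iG_i^\top-I)u_i+\sum_{t\ne i}G_i\Delta_t+\sum_tG_i\zeta_t.$$

All summands are uncorrelated. The first has second moment at most $(r+1)/N$. Indeed, the diagonal and off-diagonal entries of a uniform rank-$N$ projector in $\mathbb R^d$ have variances at most $2N/d^2$ and $N/d^2$. The two sums contribute at most $Tb$ and $Tb/4$. Thus $\mathbb ED_i\le Cn/N$, which proves the first bound.

*Step 2 (storing subspaces).* From here on, constants may depend on $\delta$. Put
$$\theta=\delta/100,\qquad N=\lceil(1+\theta)n\rceil,\qquad K=\lceil1/\theta\rceil,\qquad s=\lceil T/K\rceil,$$
and fix $\epsilon\in(0,1)$. Besides $x_t$, the state holds one archived subspace and a list of recent subspaces, all taken from the $\epsilon$-nets of (F3). Let $W_t$ be their sum, with $W_0=\{0\}$.

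If $s$ does not divide $t$, append the quantized row space of $G_t$ to the list. If $s$ divides $t$, choose a $tr$-dimensional space containing $W_{t-1}$ and that row space. Quantize it, make it the archive, and empty the list.

The list never exceeds $\theta T$ entries, and the archive changes at most $K$ times. Consequently

$$\|G_iP_{W_t^\perp}\|_F\le(K+1)\epsilon\|G_i\|_F\qquad(i\le t).\tag{18}$$

*Step 3 (the update).* Let $E_t=(W_{t-1}+\mathbb Rx_{t-1})^\perp\subset\mathbb R^N$. Its dimension is at least $r+\theta n/2$. Let $\Delta_t$ be the least-norm solution in $E_t$ of $G_t\Delta_t=v_t$. Round toward zero with $h=\epsilon/(TN)$, and abort if $\|x_t\|>\sqrt T/\epsilon$.

One has $\|\Delta_t\|\le\|S_t\|\,\|(\tilde G_t|_{E_t})^+\|\,\|v_t\|$. Given the past, (F1) and (F2) bound the $L^8$ norms of these three factors by $C$, $C/\sqrt T$ and $C(1+\|x_{t-1}\|)$. The $L^8$ norm of $\|G_t\|_F$ is at most $C\sqrt N$. With $\pi_t=1+\|G_t\|_F^2/N$, Hölder's inequality gives

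$$\mathbb E[\pi_t\|\Delta_t\|^2\mid\text{past}]\le\frac CT(1+\|x_{t-1}\|^2).$$

Also $\|x_t\|^2\le\|x_{t-1}\|^2+\|\Delta_t\|^2$ and $\mathbb E[\pi_t\mid\text{past}]=2$. Iteration gives $\mathbb E\|x_t\|^2\le C$, and then $\mathbb E[\pi_i(1+\|x_t\|^2)]\le C$ for $t\ge i$. Hence

$$\mathbb E[\pi_i\|\Delta_t\|^2]\le C/T\qquad(t>i).\tag{19}$$

Markov's inequality and a union bound limit the abort probability to $C\epsilon^2$.

*Step 4 (distortion).* Task $i$ is fitted exactly before rounding, so

$$G_ix_T-u_i=\sum_{t>i}G_i\Delta_t+G_i\sum_{t\ge i}\zeta_t.$$

Given the past, $\Delta_t$ is rotation-invariant in $E_t$. By (18) and (19), the first sum therefore has second moment

$$\sum_{t>i}\mathbb E\left[\frac{\|G_iP_{E_t}\|_F^2}{\dim E_t}\|\Delta_t\|^2\right]\le C\epsilon^2.$$

The second term has norm at most $\epsilon\|G_i\|_F/\sqrt N$. Thus $\mathbb ED_i\le C\epsilon^2$.

*Step 5 (rate).* Count bits in units of $\log_2(C/\epsilon)$.

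- The archive costs at most $\max_t tr(N-tr)\le m+2\theta n^2$ units.
- The list costs at most $\theta TrN\le2\theta n^2$ units.
- The vector and abort flag take at most $1+N\log_2(3T^{3/2}N/\epsilon^2)$ bits. This is at most $\theta n^2$ units for $n\ge n_0(\delta)$.

Since $m\ge2n^2/9$, the total is at most $(1+\delta)m$ units. Choose $\epsilon=C2^{-R/((1+\delta)m)}$, and output $0$ if this is at least $1$. The second bound follows. □

**Remark 7 (The role of arrival order).** Under the assumptions of the second bound, suppose the encoder sees all tasks at once while the decoder still knows no subspace. Running Step 3 with exact subspaces and no rounding gives an exact solution $x$ with $\mathbb E\|x\|^2\le C$. Round it once, without bias, at spacing $\epsilon/\sqrt N$, and abort if $\|x\|>1/\epsilon$. This uses $(C/\epsilon^2)^N$ states and gives expected task distortion $O(2^{-R/N})$. The $1/R$ law therefore comes from compressing after every task. Withholding the subspaces from the decoder alone does not cause it.

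## 6 Discussion and Limitations

**How far the exponential law extends.** Independence of the task subspaces guarantees that a perfect merged model exists. Theorem 4 shows that a sequential merger can still face a large information-theoretic obstruction to finding it. When $d\ge(1+\delta)Tr$ and $Tr$ is large, quantized task arithmetic on a subset of coordinates is optimal for $\underline{\mathcal D}$ up to a constant factor until $R$ approaches $(m/2)\log_2(1/\alpha)$. Beyond that point, storing subspaces gives the optimal exponent up to the factor $1\pm\delta$.

**Remaining gaps.** The sharp constant is not determined for fixed $T$, or for $R$ of order $n^2\log(2+1/\alpha)$. When $r=O(\log T)$, Theorem 4(a) still holds, but it is not shown to be attained. Passing from $\underline{\mathcal D}$ to $\mathcal D$ in Theorem 6 may lose a factor $T$.

**Scope of the hard distribution.** For $Tr\le d$, the lower bounds also apply to the worst case over admissible tasks with independent subspaces, since that class supports the ensemble. The upper bounds are specific to the ensemble. Correlated tasks, unequal spectra and non-quadratic losses may behave differently, and no claim is made about trained adapters.
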